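\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bx}{\bm{x}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\diag}{\mathrm{diag}}

\title{\bf Nearly Efficient Generalized Score Matching for Log-Concave Count Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score matching fits a count regression model without evaluating its normalizing constants, but it can be far less efficient than maximum likelihood. We ask how many evaluations of the unnormalized model a single proper loss needs in order to close this gap. For responses in $\{0,\ldots,M-1\}^d$ with $d$ fixed, we construct a generalized score matching loss that uses $O\{(\varepsilon^{-1}\log M)^{2d}\}$ evaluations per observation, in place of $M^d$. Its efficiency is at least $1-\varepsilon$ in every smooth model and under every fixed design, provided that the true conditional distributions are log-concave ($d=1$) or, more generally, lie between fixed powers of a product of log-concave sequences, up to fixed factors. The loss is deterministic and needs no pilot estimate. Conversely, a smooth proper loss whose evaluation points are fixed in advance needs order $(\log M)^d$ of them for its worst-case efficiency to be near one. When $d=1$, nearest-neighbor losses have worst-case efficiency $O(1/M)$, and composite conditional likelihoods need blocks of size polynomial in $M$ to keep it away from zero. Our constants are large, so the results describe what is possible as $M$ grows.
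\end{abstract}

\section{Introduction}

In a regression model with an intractable normalizing constant, every observation has a constant of its own, which must be recomputed at every parameter value. Conway-Maxwell-Poisson (CMP) regression is a familiar example (Sellers and Shmueli, 2010). Substituting an approximate constant into the likelihood generally biases the estimator. Score matching (Hyv\"arinen, 2005, 2007) avoids the constant by working with ratios, and Lyu (2009) showed that the gradient in the original method can be replaced by a linear operator. Xu et al.\ (2022) took this operator to be a forward difference and obtained a consistent estimator for count regression under a fixed design. Their loss is a proper local scoring rule in the sense of Dawid et al.\ (2012). One formula serves every model, and it reads the model at only three points per observation.

The price is statistical efficiency. Koehler et al.\ (2023) and Qin and Risteski (2024) bounded the variance of score matching estimators by Poincar\'e constants. Nagai and Yano (2026) characterized when a loss from a broad operator class is exactly efficient in a given model, and Wang et al.\ (2026) called for a systematic study of efficiency for discrete Fisher divergences. Regression adds a further difficulty. The scale of a loss is irrelevant for identically distributed data. In a regression it determines the weight of each observation, and a good loss must find these weights without knowing the model.

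Efficiency can be recovered by adapting to the problem. Takenouchi and Kanamori (2017) and Uehara et al.\ (2020) use an empirical or nonparametric estimate of the common distribution of the data, which requires replication. Liu et al.\ (2019) use Stein features whose span must capture the score of the model. Ranking noise contrastive estimation becomes efficient in a fixed conditional model as the number of noise draws grows (Ma and Collins, 2018). One can also simulate from the model (Geyer and Thompson, 1992), which is cheap for univariate log-concave counts (Devroye, 1987). These results leave open whether one fixed, deterministic proper loss can be nearly efficient over a whole nonparametric class while reading only a vanishing fraction of the sample space. We know of no earlier loss with this property.

We make three contributions for responses in $\{0,\ldots,M-1\}^d$ with $d$ fixed. (i) We construct such a loss. It uses $O\{(\varepsilon^{-1}\log M)^{2d}\}$ evaluations per observation and has efficiency at least $1-\varepsilon$ in every smooth regression model whose true conditional distributions satisfy the log-concave envelope condition (\ref{class}). (ii) We show that order $(\log M)^d$ evaluations are necessary for small $\varepsilon$ when the evaluation points are fixed in advance, so the cost is optimal up to squaring. For $d=1$ we also show that pairwise losses, and composite conditional likelihoods with blocks of polylogarithmic size, have worst-case efficiency tending to zero. (iii) We bound the worst-case efficiency of any smooth local proper loss in terms of the variance of the log probability. This shows that the envelope condition cannot be relaxed to unimodality and that the dimension must be restricted.

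The algebraic form of our loss is not new. It belongs to the Bregman families of Gutmann and Hirayama (2011), Kanamori and Takenouchi (2017) and Nagai and Yano (2026). What is new is the choice of operator and its guarantee. The operator combines the hierarchical partition of the fast multipole method (Greengard and Rokhlin, 1987) with the graph lifts of Bilu and Linial (2006) and Marcus et al.\ (2015).

Section \ref{sec:model} describes the models and defines worst-case efficiency. Section \ref{sec:loss} presents the loss and its theoretical properties, and Section \ref{sec:limits} gives the lower bounds. All proofs are in the Appendix.

\section{Regression-Type Models and Local Losses}\label{sec:model}

\subsection{Models for counts}

Let $M\ge2$ be a power of two and let $\Y=\{0,\ldots,M-1\}^d$. We observe independent responses $y_1,\ldots,y_n\in\Y$ at fixed covariates $\bx_1,\ldots,\bx_n$. The model is
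\begin{equation}\label{model}
p(y|\bx_i,\bt)=\frac{\widetilde p(y|\bx_i,\bt)}{Z_i(\bt)},\qquad Z_i(\bt)=\sum_{z\in\Y}\widetilde p(z|\bx_i,\bt),
\end{equation}
with true parameter $\bt_0$. Throughout, the support does not depend on $\bt$, and $\widetilde p$ is twice continuously differentiable in $\bt$. We write $p_i=p(\cdot|\bx_i,\bt_0)$.

A nonnegative sequence $g$ is log-concave if its support is an interval and $g(y)^2\ge g(y-1)g(y+1)$. For $A\ge1$, let $\Pc(A)$ be the set of distributions $p$ on $\Y$ such that
\begin{equation}\label{class}
A^{-1}g(y)^A\le c\,p(y)\le g(y)\quad\text{for all }y\in\Y,\qquad g(y)=\prod_{j=1}^d g_j(y^{(j)}),
\end{equation}
for some $c>0$ and some log-concave sequences $g_1,\ldots,g_d$, each with maximum one. Here $y^{(j)}$ is the $j$-th coordinate of $y$. We call $g$ an envelope of $p$. It need not be known, and its location, scale and shape may vary freely between observations. When $d=1$, $\Pc(1)$ is the class of all log-concave distributions on $\Y$.

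\begin{exmp}[CMP regression]
Let $d=1$ and $\widetilde p(y|\bx_i,\bt)=\lambda_i^y/(y!)^{\nu_i}$, where $\lambda_i>0$ and $\nu_i\ge0$ may both depend on the covariates. The ratio $\lambda_i/(y+1)^{\nu_i}$ of successive probabilities is nonincreasing, so $p_i\in\Pc(1)$. This remains true after truncation to any interval.
\end{exmp}

\begin{exmp}[Size-biased sampling and heaping]
Multiplying a member of $\Pc(1)$ by an arbitrary weight function with values in $[1/A,1]$ gives a member of $\Pc(A)$. The result may be rough and have many modes.
\end{exmp}

\begin{exmp}[Discrete truncated Gaussian regression]
Let $\widetilde p(y)=\exp\{-(y-\mu)^\top\Lambda(y-\mu)/2\}$ on $\Y$, with $\mu\in[0,M-1]^d$ and $\Lambda_{jj}\le1$. Suppose that $\Lambda$, rescaled to have unit diagonal, has its eigenvalues in $[c_1,\kappa c_1]$, with $0<c_1\le 1$. Taking $g_j(t)\propto\exp\{-c_1\Lambda_{jj}(t-\mu_j)^2/2\}$ gives (\ref{class}) with $A=\max(\kappa,e^{\kappa d/8})$, however unequal the coordinate scales are.
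\end{exmp}

\subsection{Losses and their worst-case efficiency}

A \emph{proper loss} is a function $S(y,p)$, defined for nonnegative vectors $p$ on $\Y$ with $p(y)>0$, that has three properties. It is unchanged when $p$ is rescaled. For each fixed support it is twice continuously differentiable in the positive entries of $p$. Finally,
\[
D(q,p):=\sum_y q(y)\{S(y,p)-S(y,q)\}\ge0
\]
for all distributions $q$ and $p$ with the same support. The loss is \emph{$K$-local} if there are fixed sets $N(y)$, each with at most $K$ points, such that $S(y,p)$ depends on $p$ only through its values on $N(y)$. The associated estimator is
\begin{equation}\label{est}
\hat\bt=\arg\min_{\bt}\sum_{i=1}^n S\{y_i,\widetilde p(\cdot|\bx_i,\bt)\}.
\end{equation}

For each fixed support, the function $\Phi(p)=-\sum_y p(y)S(y,p)$ is convex and has gradient $-S$ (Dawid et al., 2012, Theorem 2.4 and Corollary 2.5). For a distribution $p$, write $\langle\cdot,\cdot\rangle_p$ and $\|\cdot\|_p$ for the inner product and norm of $L^2(p)$, and define
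\[
T_ps(y)=-\frac{d}{d\tau}S(y,pe^{\tau s})\Big|_{\tau=0}.
\]
Then $\langle s,T_ps\rangle_p$ is the second derivative of $\Phi$ at $p$ in the direction $ps$. The operator $T_p$ is self-adjoint and nonnegative, and it annihilates constants. By its \emph{eigenvalues} we mean those on the centered functions. For the negative log-likelihood they all equal one.

Let $s_i=\partial\log p(\cdot|\bx_i,\bt_0)/\partial\bt$ and $T_i=T_{p_i}$. The gradient of the $i$-th loss at $\bt_0$ is $-T_is_i$, which has mean zero. Differentiating this unbiasedness identity shows that its expected Hessian is $\E\{s_i(T_is_i)^\top\}$. The Fisher information, the expected Hessian and the gradient covariance are therefore
\[
F_n=\frac1n\sum_i\E(s_is_i^\top),\quad H_n=\frac1n\sum_i\E\{s_i(T_is_i)^\top\},\quad V_n=\frac1n\sum_i\E\{(T_is_i)(T_is_i)^\top\}.
\]
Suppose that $F_n$ is nonsingular. The \emph{efficiency} of $S$ is the largest $\eta$ with $\eta H_n^{-1}V_nH_n^{-1}\preceq F_n^{-1}$, and is zero if $H_n$ is singular. For a class $\Pc$, let $\eff(S,\Pc)$ be the infimum of the efficiency over all models (\ref{model}) and all designs for which every $p_i\in\Pc$. The next result is a form of the Kantorovich inequality.

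\begin{proposition}\label{prop:kant}
Let $a$ and $b$ be the infimum and supremum of the eigenvalues of $T_p$ over $p\in\Pc$. Then
\[
\eff(S,\Pc)=\frac{4ab}{(a+b)^2},
\]
where the right side is read as zero if $a=0$ or $b=\infty$.
\end{proposition}

A nearly efficient loss must thus give almost the same weight to every direction at every distribution in the class.

\section{Score Matching with a Sparse Summation Operator}\label{sec:loss}

\subsection{The objective function}

For a univariate response, the marginalization operator of Lyu (2009) returns the normalizing constant itself. The forward difference lies at the other extreme. We interpolate between them with a sparse quadrature rule that depends on the observed response.

Let $k$ be a symmetric nonnegative kernel on $\Y$ with positive diagonal, put $\Lc p(y)=\sum_zk(y,z)p(z)$, and define
\begin{equation}\label{loss}
S(y,p)=-\log\frac{p(y)}{\Lc p(y)}+\sum_{z:\,p(z)>0}k(y,z)\frac{p(z)}{\Lc p(z)}.
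\end{equation}
The first term is a negative log-likelihood with an approximate normalizing constant. The second removes the resulting bias exactly, however poor the approximation is. If $k\equiv1$, the second term equals one and (\ref{est}) is the maximum likelihood estimator.

\begin{theorem}\label{thm:proper}
The loss (\ref{loss}) is proper, with
\begin{equation}\label{div}
D(q,p)=\sum_yq(y)\{r(y)-1-\log r(y)\},\qquad r=\frac{\Lc q/q}{\Lc p/p}.
\end{equation}
If the common support is connected by the positive entries of $k$, then $D(q,p)=0$ only when $p=q$. Moreover,
\begin{equation}\label{hess}
\langle s,T_ps\rangle_p=\|s-P_ps\|_p^2,\qquad P_ps=\frac{\Lc(ps)}{\Lc p}.
\end{equation}
\end{theorem}

By (\ref{hess}), we need one sparse kernel for which $P_p$ nearly annihilates all centered functions, simultaneously for all $p\in\Pc(A)$.

\subsection{The operator for univariate and multivariate responses}

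Fix a power of two $m\ge2$. For matrices, $\|\cdot\|$ denotes the spectral norm.

\begin{lemma}\label{lem:lift}
For each power of two $\ell\ge m$ there is an $\ell\times\ell$ matrix $U_\ell$, consisting of an $m\times m$ array of permutation matrices of order $\ell/m$, such that
\[
\left\|\frac{\ell}{m}U_\ell-\bm1\bm1^\top\right\|\le\frac{2\ell}{\sqrt m}.
\]
\end{lemma}

We first define a kernel $k_1$ on $\{0,\ldots,M-1\}$. If $M\le m$, take $k_1\equiv1$. Otherwise, consider the dyadic intervals $\{j\ell,\ldots,(j+1)\ell-1\}$, where $\ell$ is a power of two. Call two of the same length \emph{close} if they are equal or adjacent. The pairs $(y,z)$ are partitioned into squares $I\times I'$ of two kinds.
\begin{description}
\item[Near squares.] The intervals have length $m$ and are close. Here $k_1=1$.
\item[Far squares.] The intervals have length $\ell\ge m$ and are not close, but their dyadic parents are close. Here $k_1=(\ell/m)U_\ell$ if $I$ is to the left of $I'$, and $k_1=(\ell/m)U_\ell^\top$ otherwise.
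\end{description}
Each interval has at most three partners of each kind. Hence $k_1$ is a symmetric kernel with at most $3m\log_2M$ positive entries in each row. On a far square of side $\ell$ we have $|y-z|>\ell$.

For a multivariate response we use
\begin{equation}\label{kernel}
k(y,z)=\prod_{j=1}^dk_1(y^{(j)},z^{(j)}).
\end{equation}
This kernel depends only on $M$, $m$ and $d$. It is chosen once, without reference to a model or to data. Since (\ref{loss}) involves only points within two steps of $y$, the loss is $K$-local with $K\le(3m\log_2M)^{2d}$.

\subsection{Theoretical properties}

The following is our main result.

\begin{theorem}\label{thm:main}
Fix $d\ge1$, $A\ge1$ and $0<\varepsilon<1$. Put $C_0=8dA(310A)^d$ and $\rho=\sqrt\varepsilon/2$, and let $m$ be the smallest power of two with $m\ge4C_0^2/\varepsilon$. For every $M$, the loss (\ref{loss}) with kernel (\ref{kernel}) is $K$-local with
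\[
K\le\left(24\,C_0^2\,\varepsilon^{-1}\log_2M\right)^{2d},
\]
and it has the following properties.
\begin{enumerate}
\item[(i)] For every $p\in\Pc(A)$, all eigenvalues of $T_p$ lie in $[(1-\rho)^2,(1+\rho)^2]$.
\item[(ii)] For every model, design and sample size such that all $p_i\in\Pc(A)$ and $F_n$ is nonsingular,
\[
H_n^{-1}V_nH_n^{-1}\preceq(1-\varepsilon)^{-1}F_n^{-1}.
\]
\item[(iii)] If $q,p\in\Pc(A)$ have a common envelope, then
\[
(1-\rho)^2\,\KL(q\|p)\le D(q,p)\le(1+\rho)^2\,\KL(q\|p).
\]
\end{enumerate}
\end{theorem}

Part (ii) restricts neither the number of parameters nor the way they enter the model. Part (iii) also applies under misspecification. If the true distribution shares an envelope with the members of the model, the minimizer of $D$ attains the smallest Kullback--Leibler divergence up to the factor $\{(1+\rho)/(1-\rho)\}^2$.

To pass from these matrices to the limiting distribution of $\hat\bt$, we keep $M$ and the parameter dimension $u$ fixed and use the following conditions.
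\begin{description}
\item[(C1)] The parameter space is compact and contains $\bt_0$ in its interior. The covariates lie in a compact set, and their empirical distribution converges weakly to a limit $G$.
\item[(C2)] The support is a product of intervals that does not depend on $(\bx,\bt)$. On it, $\log\widetilde p(y|\bx,\bt)$ and its first two derivatives in $\bt$ are continuous in $(\bx,\bt)$.
\item[(C3)] For $\bt\ne\bt_0$, we have $p(\cdot|\bx,\bt)\ne p(\cdot|\bx,\bt_0)$ on a set of positive $G$-measure. The limit $F$ of $F_n$ is nonsingular.
\item[(C4)] $p_i\in\Pc(A)$ for all $i$.
\end{description}

\begin{corollary}\label{cor:clt}
Use the loss of Theorem \ref{thm:main}. Under (C1)--(C3), $\hat\bt$ is consistent. If (C4) also holds, then
\[
\sqrt n(\hat\bt-\bt_0)\stackrel{d}{\longrightarrow}N(\bm0,\Sigma),\qquad\Sigma\preceq(1-\varepsilon)^{-1}F^{-1}.
\]
Furthermore, twice the decrease in the total loss from $\bt_0$ to $\hat\bt$ converges in distribution to $\sum_{j=1}^u\omega_j\xi_j^2$, where the $\xi_j$ are independent standard normal variables and $(1-\rho)^2\le\omega_j\le(1+\rho)^2$.
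\end{corollary}

The loss is therefore nearly calibrated for likelihood ratio tests without any rescaling.

Unbounded counts can be handled by giving loss zero to observations outside $\Y$ and applying (\ref{loss}) to the restriction of $\widetilde p$ to $\Y$. This is exact conditioning and introduces no bias. If the restricted distributions belong to $\Pc(A)$, part (ii) holds with $F_n$ replaced by $n^{-1}\sum_i\mathbb P(y_i\in\Y)\Var(s_i|y_i\in\Y)$. For a model with finite information, this matrix increases to the full information as $M\to\infty$.

\section{Limits of Local Losses}\label{sec:limits}

Let $\mathcal U$ be the class of uniform distributions on products of dyadic intervals of length at least two. Since $\mathcal U\subset\Pc(A)$, upper bounds on $\eff(S,\mathcal U)$ also apply to $\eff(S,\Pc(A))$.

A \emph{composite conditional likelihood with block size $K$} is a loss
\begin{equation}\label{ccl}
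S(y,p)=-\sum_{B\ni y}\alpha_B(y)\log\frac{\alpha_B(y)p(y)}{\sum_{z\in B}\alpha_B(z)p(z)}.
\end{equation}
Here $B$ ranges over any finite list of sets with at most $K$ points, and the weights $\alpha_B$ are positive on $B$ and fixed in advance. Up to a term free of $p$, this form includes ranking noise contrastive estimation with $K-1$ draws from a fixed noise distribution, after averaging over the draws.

\begin{theorem}\label{thm:lower}
Let $S$ be a proper loss.
\begin{enumerate}
\item[(i)] If $S$ is $K$-local and $\eff(S,\mathcal U)\ge1-4^{-(d+1)}$, then $K\ge2^{-(d+1)}(\log_2M)^d$.
\item[(ii)] If $d=1$ and $S$ is $K$-local, then $\eff(S,\mathcal U)\le8K/\log_2M$. If $N(y)\subset\{y-1,y,y+1\}$ for all $y$, then $\eff(S,\mathcal U)\le16/M$.
\item[(iii)] If $d=1$ and $S$ has the form (\ref{ccl}), then
\[
\eff(S,\mathcal U)\le\frac{16+8\log_2K}{\log_2M}.
\]
The same bound holds with $K=2$ for any finite sum of proper losses on pairs of points.
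\end{enumerate}
\end{theorem}

Fix $d$, $A$ and $\varepsilon\le4^{-(d+1)}$. By Theorems \ref{thm:main} and \ref{thm:lower}, the least $K$ for which a $K$-local proper loss has worst-case efficiency $1-\varepsilon$ over $\Pc(A)$ lies between constant multiples of $(\log M)^d$ and $(\log M)^{2d}$.

The second bound in (ii) covers the loss of Xu et al.\ (2022), and it persists under any other transformation of the forward ratios that gives a proper loss. Part (iii) shows that adding longer lags cannot repair it. It also shows that (\ref{ccl}) needs $K\ge M^{\eta/8}/4$ to guarantee efficiency $\eta$, whereas polylogarithmically many evaluations suffice for (\ref{loss}). These are worst-case statements over smooth models. They do not exclude good performance in a particular parametric family.

Our last result applies to an arbitrary distribution.

\begin{theorem}\label{thm:varent}
Let $S$ be a $K$-local proper loss with $K\ge8$, and let $p$ be a distribution on $\Y$ with $\Var_p(\log p)>0$. Then
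\[
\eff(S,\{p\})\le\frac{11(\log K)^2}{\Var_p(\log p)}.
\]
\end{theorem}

For example, let $p$ put mass $1/2$ at zero and spread the rest uniformly over $\{1,\ldots,M-1\}$. This zero-inflated distribution is unimodal and has $\Var_p(\log p)=\{\log(M-1)\}^2/4$. Any fixed positive worst-case efficiency then requires $K\ge M^c$ for some $c>0$ and all large $M$. Similarly, for $d$ independent copies of a coordinate with nonconstant positive probabilities, it requires $K\ge\exp(c\sqrt d)$ for all large $d$.

\section{Conclusion}

For count regression in fixed dimension under a log-concave envelope, a single generalized score matching loss comes arbitrarily close to the efficiency of maximum likelihood. It uses polylogarithmically many evaluations per observation, and this cost is optimal up to squaring among smooth proper losses with fixed evaluation points.

Several limitations remain. We have not closed the gap between the exponents $d$ and $2d$. The constant $C_0$ is far too large for Theorem \ref{thm:main} to promise savings at the counts seen in typical data, and we make no numerical claim. We count evaluations of the model, and not the one-off cost of finding and storing the matrices $U_\ell$. Finally, the lower bounds do not apply to procedures that choose their evaluation points after examining the model.

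\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:kant}]
Suppose that $0<a\le b<\infty$. On centered functions, $(b-T_i)(T_i-a)$ is nonnegative. Hence $V_n\preceq(a+b)H_n-abF_n$, and also $H_n\succeq aF_n$. Expanding
\[
\{(a+b)H_n-2abF_n\}F_n^{-1}\{(a+b)H_n-2abF_n\}\succeq0
\]
gives $4ab\{(a+b)H_n-abF_n\}\preceq(a+b)^2H_nF_n^{-1}H_n$. Thus $4ab\,H_n^{-1}V_nH_n^{-1}\preceq(a+b)^2F_n^{-1}$.

Conversely, take $p_1,p_2\in\Pc$ and centered eigenfunctions $s_1,s_2$ with positive eigenvalues $a',b'$. Scale them so that $\|s_1\|_{p_1}^2=1/a'$ and $\|s_2\|_{p_2}^2=1/b'$. Use the models $p_je^{\theta s_j}$ for equal numbers of observations, with $\theta_0=0$. Then $H_n=1$, $V_n=(a'+b')/2$ and $F_n=(1/a'+1/b')/2$, so the efficiency is $4a'b'/(a'+b')^2$. Now let $a'\to a$ and $b'\to b$. If zero is an eigenvalue, its eigenfunction gives a model with $H_n=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:proper}]
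Scale invariance and smoothness are clear. The first term of (\ref{loss}) contributes $-\sum q\log r$ to $D(q,p)$. By the symmetry of $k$, the expectation of the second term under $q$ is
\[
\sum_z\frac{p(z)\Lc q(z)}{\Lc p(z)}=\sum_zq(z)r(z),
\]
which equals one when $p=q$. This proves (\ref{div}), and hence propriety.

If $D(q,p)=0$, then $r\equiv1$. This says that $p/q$ at each $y$ equals its own average with weights proportional to $k(y,z)q(z)$. On a connected support the maximum principle makes $p/q$ constant, so $p=q$.

Finally, $\Phi(p)=\sum p\log(p/\Lc p)-\sum p$. The second derivative of $x\log(x/v)$ in the direction $(\dot x,\dot v)$ is $x(\dot x/x-\dot v/v)^2$. Taking $\dot x=ps$ and $\dot v=\Lc(ps)$ gives (\ref{hess}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lift}]
We use the following result of Marcus et al.\ (2015, Theorem 5.3): the edges of any $m$-regular bipartite graph can be given signs so that the signed adjacency matrix has norm at most $2\sqrt{m-1}$.

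Start with $U_m=\bm1\bm1^\top$. Given $U_\ell$, regard it as the biadjacency matrix of an $m$-regular bipartite graph, and let $U_\ell'$ be such a signing. Let $Q$ be the $2\times2$ matrix with all entries $1/2$, and set
\[
U_{2\ell}=U_\ell\otimes Q+U_\ell'\otimes(I_2-Q).
\]
This replaces each unit entry by a $2\times2$ permutation matrix, so the required block structure is preserved. Moreover,
\[
U_{2\ell}-\frac m{2\ell}\bm1\bm1^\top=\Big(U_\ell-\frac m\ell\bm1\bm1^\top\Big)\otimes Q+U_\ell'\otimes(I_2-Q).
\]
Since $Q$ and $I_2-Q$ are complementary orthogonal projections, induction gives $\|U_\ell-(m/\ell)\bm1\bm1^\top\|\le2\sqrt{m}$ for all $\ell$.
\end{proof}

The proof of Theorem \ref{thm:main} rests on two univariate estimates. One is spectral, and the other holds pointwise even far into the tails.

\begin{lemma}\label{lem:one}
Let $g$ be a log-concave sequence on $\{0,\ldots,M-1\}$ with maximum one. Put $w=\sum_yg(y)$ and $\gamma=w^{-1/2}g^{1/4}$. Then $\sum_y\gamma(y)^2\le9$ and
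\begin{equation}\label{spec}
\big\|\diag(\gamma)(k_1-\bm1\bm1^\top)\diag(\gamma)\big\|\le80/\sqrt m.
\end{equation}
If $A\ge1$ and $m\ge20A$, then for every $y$,
\begin{equation}\label{point}
\sum_zk_1(y,z)g(z)^A\ge\frac{w\,g(y)^{1/4}}{31A}.
\end{equation}
\end{lemma}

\begin{proof}
Extend $g$ by zero to all integers, and let $y_0$ be a mode. Suppose that $R=|y-y_0|\ge1$ and $g(y)=e^{-\tau}>0$. Log-concavity gives
\[
w\ge\sum_{j=0}^Re^{-\tau j/R}\ge\int_0^Re^{-\tau x/R}\,dx\ge\frac R{1+\tau}.
\]
This yields the standard bound (cf.\ Devroye, 1987)
\begin{equation}\label{env}
g(y)\le\exp(1-|y-y_0|/w)\qquad\text{for all }y.
\end{equation}
Since $w\ge1$, it follows that $\sum\gamma^2\le\sqrt e\,(1+4w)/w\le9$.

\emph{Proof of (\ref{spec}).} The matrix $k_1-\bm1\bm1^\top$ vanishes on near squares. On a far square of side $\ell$ it has norm at most $2\ell/\sqrt m$, by Lemma \ref{lem:lift}. On the same square, (\ref{env}) and $|y-z|>\ell$ give
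\[
\gamma(y)\gamma(z)\le\sqrt e\,w^{-1}e^{-\ell/(4w)}.
\]
The far squares of side $\ell$ form a block matrix with at most three blocks in each block row and block column. Its norm is at most three times the largest block norm. The left side of (\ref{spec}) is therefore at most
\[
\frac{6\sqrt e}{\sqrt m}\sum_\ell\frac\ell w\,e^{-\ell/(4w)},
\]
where $\ell$ runs over powers of two. The sum is at most $8$, because $xe^{-x/4}\le2\int_{x/2}^xe^{-t/4}\,dt$. Finally, $48\sqrt e<80$.

\emph{Proof of (\ref{point}).} Fix $y$. By the permutation structure of $U_\ell$, the set $\{0,\ldots,M-1\}$ splits into intervals, which we call cells. Each cell contains exactly one $z$ with $k_1(y,z)>0$, and $k_1(y,z)$ equals the length of the cell. A cell with more than one point comes from a far square, so its length is less than $1/m$ times its distance from $y$. An interval $J$ cuts at most two cells. Hence, if all points of $J$ are within distance $t$ of $y$,
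\begin{equation}\label{strat}
\sum_{z\in J}k_1(y,z)\ge|J|-2t/m.
\end{equation}

We may assume that $g(y)>0$. Take
\[
J=\big\{z:\ g(z)\ge(g(y)/e)^{1/(4A)}\big\},
\]
which is an interval containing $y_0$, and put $v=|J|$ and $R=|y-y_0|$. By log-concavity, $J$ contains every point between $y_0$ and $y$ within distance $R/(4A)$ of $y_0$. Thus $R\le4Av$, and all of $J$ is within distance $R+v\le5Av$ of $y$. Since $m\ge20A$, (\ref{strat}) gives $\sum_{z\in J}k_1(y,z)\ge v/2$.

The points $y_0\pm v$ lie outside $J$, so $g(y_0\pm v)<e^{-1/(4A)}$. Log-concavity then gives $g(y_0\pm j)\le e^{1/4}e^{-j/(4Av)}$ for all $j\ge0$. Summing, $w\le e^{1/4}(1+8Av)\le12Av$. Consequently
\[
\sum_zk_1(y,z)g(z)^A\ge\frac v2\Big(\frac{g(y)}e\Big)^{1/4}\ge\frac{w\,g(y)^{1/4}}{24e^{1/4}A},
\]
and $24e^{1/4}<31$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bound on $K$ follows from $m\le8C_0^2/\varepsilon$. Our choice of $m$ also gives $m\ge20A$ and $\delta:=80/\sqrt m\le1$.

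\emph{Part (i).} Let $\widetilde p=cp$ be as in (\ref{class}). Define $w_j$ and $\gamma_j$ from $g_j$ as in Lemma \ref{lem:one}, and put
\[
W=\prod_jw_j,\qquad\Gamma(y)=\prod_j\gamma_j(y^{(j)})=W^{-1/2}g(y)^{1/4}.
\]
The lower bound in (\ref{class}), the product form (\ref{kernel}) and (\ref{point}) give
\[
\Lc\widetilde p(y)\ge\frac{Wg(y)^{1/4}}{A(31A)^d}.
\]
Together with $\widetilde p\le g\le1$, this shows that on the support of $p$,
\begin{equation}\label{weights}
\frac{\widetilde p(y)^{1/2}}{\Lc\widetilde p(y)}\le A(31A)^dW^{-1/2}\Gamma(y),\qquad\widetilde p(z)^{1/2}\le W^{1/2}\Gamma(z).
\end{equation}

Let $s$ be centered under $p$, and put $f=\widetilde p^{1/2}s$. Because $\sum\widetilde ps=0$, we may subtract one from the kernel:
\[
\widetilde p(y)^{1/2}P_ps(y)=\frac{\widetilde p(y)^{1/2}}{\Lc\widetilde p(y)}\sum_z\{k(y,z)-1\}\,\widetilde p(z)^{1/2}f(z).
\]
Multiplication by a diagonal matrix with entries in $[0,1]$ does not increase a spectral norm. Hence (\ref{weights}) gives
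\[
\|P_ps\|_p\le A(31A)^d\,\big\|\diag(\Gamma)(k-\bm1\bm1^\top)\diag(\Gamma)\big\|\,\|s\|_p.
\]
The matrix on the right equals $\bigotimes_j(\gamma_j\gamma_j^\top+E_j)-\bigotimes_j\gamma_j\gamma_j^\top$, where $\|\gamma_j\gamma_j^\top\|\le9$ and $\|E_j\|\le\delta$ by Lemma \ref{lem:one}. Its norm is at most $(9+\delta)^d-9^d\le10^{d-1}d\,\delta$. Therefore
\[
\|P_ps\|_p\le C_0m^{-1/2}\|s\|_p\le\rho\|s\|_p.
\]
Part (i) now follows from (\ref{hess}) and the triangle inequality.

\emph{Part (ii).} By (i) and Proposition \ref{prop:kant}, the efficiency is at least
\[
\Big(\frac{1-\rho^2}{1+\rho^2}\Big)^2\ge1-4\rho^2=1-\varepsilon.
\]

\emph{Part (iii).} For a fixed envelope, the positive multiples of vectors satisfying $A^{-1}g^A\le\widetilde p\le g$ form a convex cone. Hence $p_\tau=p+\tau(q-p)$ belongs to $\Pc(A)$ for $0\le\tau\le1$. The function $s_\tau=(q-p)/p_\tau$ is centered under $p_\tau$. Since $D$ is the Bregman divergence of $\Phi$, Taylor's formula gives
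\[
D(q,p)=\int_0^1(1-\tau)\langle s_\tau,T_{p_\tau}s_\tau\rangle_{p_\tau}\,d\tau.
\]
The same formula with $T_{p_\tau}$ replaced by the identity gives $\KL(q\|p)$. Apply (i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clt}]
By (C1) and (C2), the loss and its first two derivatives in $\bt$ are bounded and uniformly continuous in $(\bx,\bt)$. Chebyshev's inequality and the weak convergence of the design show that their sample averages converge in probability at each $\bt$. Equicontinuity makes this convergence uniform.

The limiting criterion exceeds its value at $\bt_0$ by
\[
\int D\{p(\cdot|\bx,\bt_0),p(\cdot|\bx,\bt)\}\,dG(\bx).
\]
The kernel (\ref{kernel}) is positive between adjacent points, so it connects the support. By Theorem \ref{thm:proper} and (C3), the integral is positive for $\bt\ne\bt_0$. Compactness now gives consistency.

The matrices $H_n$ and $V_n$ have limits $H$ and $V$. Under (C4), $H\succeq(1-\rho)^2F$ is nonsingular. The gradients at $\bt_0$ are independent, bounded and centered, so their sum divided by $\sqrt n$ converges to $N(\bm0,V)$. Taylor expansion gives asymptotic normality with $\Sigma=H^{-1}VH^{-1}$, and Theorem \ref{thm:main}(ii) bounds $\Sigma$.

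The same expansion shows that twice the decrease in loss converges to $\zeta^\top H^{-1}\zeta$ with $\zeta\sim N(\bm0,V)$. The $\omega_j$ are thus the eigenvalues of $H^{-1}V$. Theorem \ref{thm:main}(i) gives $(1-\rho)^2H\preceq V\preceq(1+\rho)^2H$, which bounds them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $a$ and $b$ be as in Proposition \ref{prop:kant} for the finite class $\mathcal U$. We may assume that $a>0$, and then $\eff(S,\mathcal U)\le4a/b$.

Let $p$ be uniform on a box $I=I_1\times\cdots\times I_d$ of dyadic intervals of length at least two. Then $T_p$ is a symmetric matrix $(T_{yz})_{y,z\in I}$ of norm at most $b$. Let $h_j(y)$ equal $1$ or $-1$ according to the half of $I_j$ that contains $y^{(j)}$.

\emph{Parts (i) and (ii).} Call $y,z\in I$ \emph{opposite} if $h_j(y)=-h_j(z)$ for all $j$. Let $n_I$ count the $y\in I$ for which $N(y)$ contains an opposite point of $I$. For $J\subset\{1,\ldots,d\}$, put $h_J=\prod_{j\in J}h_j$ and $\lambda_J=\langle h_J,T_ph_J\rangle_p$. Then $\lambda_\emptyset=0$, and $a\le\lambda_J\le b$ for all other $J$. Expanding $\prod_j\{1-h_j(y)h_j(z)\}$ gives
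\[
\sum_J(-1)^{|J|}\lambda_J=\frac{2^d}{|I|}\sum_{y,z\text{ opposite}}T_{yz}.
\]
By symmetry, $T_{yz}\ne0$ requires both $z\in N(y)$ and $y\in N(z)$. The signs $h_j$ split $I$ into $2^d$ orthants. If an orthant and its opposite contain $n'$ and $n''$ of the counted points, the corresponding block contributes at most $b\sqrt{n'n''}\le b(n'+n'')/2$ in absolute value. The last sum is therefore at most $bn_I$ in absolute value, and so
\begin{equation}\label{box}
2^{d-1}a-(2^{d-1}-1)b\le2^db\,n_I/|I|.
\end{equation}

An ordered pair of points is opposite in at most one dyadic box. Thus $\sum_In_I\le KM^d$, whereas $\sum_I|I|=M^d(\log_2M)^d$. Some box consequently has $n_I/|I|\le K/(\log_2M)^d$.

If $\eff(S,\mathcal U)\ge1-4^{-(d+1)}$, then $(b-a)/(b+a)\le2^{-(d+1)}$, and hence $b-a\le2^{-d}b$. The left side of (\ref{box}) is then at least $b/2$, which proves (i).

For $d=1$, (\ref{box}) reads $a/b\le2n_I/|I|$, which gives the first claim in (ii). For the second, take $I=\Y$, for which $n_I\le2$.

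\emph{Part (iii).} For the loss (\ref{ccl}) and $p$ uniform on $I$,
\begin{equation}\label{cclform}
|I|\,\langle s,T_ps\rangle_p=\sum_B\sum_{y\in B\cap I}\alpha_B(y)\{s(y)-\bar s_B\}^2,
\end{equation}
where $\bar s_B$ is the $\alpha_B$-weighted mean of $s$ over $B\cap I$. Let $x_{BI}$ and $x_{BI}'$ be the total $\alpha_B$-weights of the two halves of $I$. Taking $s=h_1$ gives
\begin{equation}\label{haar}
a|I|\le\sum_B\frac{4x_{BI}x_{BI}'}{x_{BI}+x_{BI}'}\le4\sum_B\min(x_{BI},x_{BI}'),
\end{equation}
where $0/0=0$.

Fix $B$. Let $W_B$ be its total weight, let $y^*$ be its heaviest point, and put $\Delta_B=W_B-\alpha_B(y^*)$. We claim that
\begin{equation}\label{tree}
\sum_I\min(x_{BI},x_{BI}')\le\Delta_B\big(1+\tfrac12\log_2K\big).
\end{equation}
For an interval $I$ containing $y^*$, bound the minimum by the weight of the half that misses $y^*$. These halves partition $\Y\setminus\{y^*\}$, so such intervals contribute at most $\Delta_B$. Every other $I$ lies inside one of these halves. The binary entropy of $t$, in bits, is at least $2\min(t,1-t)$. By the chain rule for entropy, a half of weight $W'$ with at most $K$ atoms therefore contributes at most $\frac12W'\log_2K$. This proves (\ref{tree}).

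Next, take $p$ uniform on $\Y$ and apply (\ref{cclform}) to indicators of single points. This gives
\[
Mb\ge\mathrm{tr}(T_p)=\sum_B\sum_{y\in B}\alpha_B(y)\Big\{1-\frac{\alpha_B(y)}{W_B}\Big\}\ge\sum_B\Delta_B.
\]
Summing (\ref{haar}) over $I$ and using (\ref{tree}), we obtain $aM\log_2M\le(4+2\log_2K)Mb$, as required.

Finally, consider a proper loss on a pair $\{y,z\}$. If both points are in $I$, it contributes $c_{yz}\{s(y)-s(z)\}^2$ to $|I|\langle s,T_ps\rangle_p$, with $c_{yz}\ge0$ independent of $I$. Otherwise it contributes nothing, by scale invariance. Sums of such losses thus satisfy (\ref{cclform}) with $K=2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:varent}]
Let $a$ and $b$ be the extreme eigenvalues of $T_p$. On the support of $p$, put $R=\diag(p^{1/2})\,T_p\,\diag(p^{-1/2})$. This matrix is symmetric, has norm $b$, annihilates $p^{1/2}$, and has at most $K$ nonzero entries in each row. In particular, $\sum_z|R_{yz}|\le b\sqrt K$.

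Consider the entire function
\[
f(\tau)=\sum_{y,z}R_{yz}\{p(y)p(z)\}^{1/2}\exp\big[\mathrm i\tau\{\log p(y)-\log p(z)\}\big],
\]
which is bounded on horizontal strips. On the real line, $|f|\le b$. On the lines $\mathrm{Im}\,\tau=\pm1/2$,
\[
|f|\le\sum_yp(y)\sum_z|R_{yz}|\le b\sqrt K.
\]
The three-lines theorem gives $|f(\tau)|\le bK^{|\mathrm{Im}\,\tau|}$ for $|\mathrm{Im}\,\tau|\le1/2$. Since $\log K\ge2$, Cauchy's estimate on the circle of radius $1/\log K$ yields $|f''(0)|\le2eb(\log K)^2$.

On the other hand, $Rp^{1/2}=0$ implies that
\[
f''(0)=2\langle\log p,T_p\log p\rangle_p\ge2a\,\Var_p(\log p).
\]
Hence $a\,\Var_p(\log p)\le eb(\log K)^2$. Proposition \ref{prop:kant} and $4e<11$ complete the proof.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Bilu, Y. and Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica}, 26:495--519.

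Dawid, A. P., Lauritzen, S., and Parry, M. (2012). Proper local scoring rules on discrete sample spaces. \emph{Annals of Statistics}, 40:593--608.

Devroye, L. (1987). A simple generator for discrete log-concave distributions. \emph{Computing}, 39:87--91.

Geyer, C. J. and Thompson, E. A. (1992). Constrained Monte Carlo maximum likelihood for dependent data. \emph{Journal of the Royal Statistical Society, Series B}, 54:657--699.

Greengard, L. and Rokhlin, V. (1987). A fast algorithm for particle simulations. \emph{Journal of Computational Physics}, 73:325--348.

Gutmann, M. and Hirayama, J. (2011). Bregman divergence as general framework to estimate unnormalized statistical models. In \emph{Uncertainty in Artificial Intelligence}.

Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{Journal of Machine Learning Research}, 6:695--709.

Hyv\"arinen, A. (2007). Some extensions of score matching. \emph{Computational Statistics and Data Analysis}, 51:2499--2512.

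Kanamori, T. and Takenouchi, T. (2017). Graph-based composite local Bregman divergences on discrete sample spaces. \emph{Neural Networks}, 95. arXiv:1604.06568.

Koehler, F., Heckett, A., and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. In \emph{International Conference on Learning Representations}.

Liu, S., Kanamori, T., Jitkrittum, W., and Chen, Y. (2019). Fisher efficient inference of intractable models. In \emph{Advances in Neural Information Processing Systems}.

Lyu, S. (2009). Interpretation and generalization of score matching. In \emph{Uncertainty in Artificial Intelligence}.

Ma, Z. and Collins, M. (2018). Noise contrastive estimation and negative sampling for conditional models: consistency and statistical efficiency. In \emph{Empirical Methods in Natural Language Processing}.

Marcus, A. W., Spielman, D. A., and Srivastava, N. (2015). Interlacing families I: bipartite Ramanujan graphs of all degrees. \emph{Annals of Mathematics}, 182:307--325.

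Nagai, M. and Yano, K. (2026). A unified approach for estimation of unnormalized models via Stein operators. arXiv:2610.29510.

Qin, Y. and Risteski, A. (2024). Fit like you sample: sample-efficient generalized score matching from fast mixing diffusions. In \emph{Conference on Learning Theory}.

Sellers, K. F. and Shmueli, G. (2010). A flexible regression model for count data. \emph{Annals of Applied Statistics}, 4:943--961.

Takenouchi, T. and Kanamori, T. (2017). Statistical inference with unnormalized discrete models and localized homogeneous divergences. \emph{Journal of Machine Learning Research}, 18.

Uehara, M., Kanamori, T., Takenouchi, T., and Matsuda, T. (2020). A unified statistically efficient estimation framework for unnormalized models. In \emph{Artificial Intelligence and Statistics}.

Wang, J., Pati, D., and Bhattacharya, A. (2026). Calibration-free robust Bayesian inference for discrete unnormalized models. arXiv:2610.09214.

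Xu, J., Scealy, J. L., Wood, A. T. A., and Zou, T. (2022). Generalized score matching for regression. arXiv:2203.09864.

\endgroup
\end{document}
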